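# On the Cost of Meeting Consumption Targets without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Long and Sim (2015) minimize Consumption Shortfall Risk (CSR) when financing is unrestricted at a common interest rate, or when the dynamic decision problem is convex. We determine the cost of dropping both assumptions. Consider a finite problem with $T$ periods in which policies may be randomized, and the task of distinguishing a least CSR below a given level from one above $\rho$ times that level. A random search does this by solving additive utility problems at $O((\rho/(\rho-1))^T)$ vectors of risk tolerances. For exponential utility and every fixed $\rho>1$, this count is optimal up to a factor $O(T^3)$, with no complexity assumption. Under the randomized Strong Exponential Time Hypothesis, no algorithm of any kind improves the base $\rho/(\rho-1)$. This holds for every strictly increasing, concave, normalized utility that is not positively homogeneous when financing is absent, and for exponential utility under any fixed credit limit. For these utilities, the randomized Exponential Time Hypothesis and a mild computability condition imply that the best factor attainable in polynomial time is of order $T/\log T$.

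**Keywords:** dynamic programming, targets, riskiness index, approximation, lower bounds

# 1 Introduction

Many decisions that generate a firm's cash flow are indivisible. A plant is opened or it is not, and a contract goes to one supplier or another. Firms that make such decisions also have limited credit. Their planning problems are therefore neither convex nor free of financing constraints.

Chen, Long and Sim (2015) evaluate a plan by its *Consumption Shortfall Risk* (CSR). This criterion adds up one riskiness index per period, building on Aumann and Serrano (2008) and Brown and Sim (2009). They solve two cases. With unrestricted financing at a common interest rate, all risk can be moved to the last period, which leaves a search over one scalar. In convex problems, an optimal policy maximizes an additive expected utility, and their algorithm seeks its parameters through a sequence of dynamic programs. The remaining case is not addressed.

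In this paper, we determine how far that approach extends. Once lotteries over policies are allowed, the additive utility representation holds without convexity. The obstacle is finding its $T$ risk tolerances. We show that the effort needed to locate the least CSR within a factor $\rho>1$ is governed by

$$\left(\frac{\rho}{\rho-1}\right)^{T}.$$

A random search needs only this order of trials (Theorem 1). For exponential utility, every method that learns about the problem through the additive utility subproblems needs nearly as many (Theorem 2). Under the randomized Strong Exponential Time Hypothesis, even an algorithm that reads the whole problem cannot lower the base, for any utility that is not positively homogeneous (Theorem 3 and Corollary 1). Thus a factor of two costs essentially $2^T$ in the worst case, and a ten percent guarantee costs essentially $11^T$.

The closest earlier bounds are those of Esmer et al. (2022, 2023a, 2023b) for finding a smallest member of an upward-closed family of *sets*. With a membership oracle, the optimal base there is $1+(\rho-1)^{\rho-1}/\rho^\rho$. Our sampling and planting arguments follow their pattern. Risk tolerances are real numbers, however, and our base is strictly larger: at $\rho=1.1$ it is $11$, against about $1.72$. Their lower bounds also concern oracles, whereas Theorem 3 concerns explicitly listed problems.

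Our reduction passes through monotone circuits. On the approximation of their smallest satisfying assignments, see Dinur and Safra (2004), Chlamtáč et al. (2023) and Guruswami et al. (2026). We borrow from Umans (1999) the idea of encoding witnesses so that a small input contains few of them. From Marx (2013) we borrow the use of hashing to isolate candidates inside a monotone circuit. Evaluating a circuit by a Markov decision process goes back to Papadimitriou and Tsitsiklis (1987).

The exact base comes from a counting inequality and an additive code, both proved here. They were suggested by the capacity-achieving input for exponential noise (Verdú 1996) and by superposition coding (Cover 1972).

Section 2 sets up the model, and Section 3 gives the upper and lower bounds. Section 4 discusses their limitations and Section 5 concludes. The code is constructed in the Appendix.

**Notations:** Vectors are in boldface and are compared entrywise. For $\mathbf y\ge\mathbf 0$, $|\mathbf y|$ is the sum of its entries. We write $\mathbb N=\{0,1,\dots\}$ and $\mathcal T=\{1,\dots,T\}$. A tilde marks a random variable, $\log$ has base two, and $[P]\in\{0,1\}$ is the truth value of a statement $P$.

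# 2 Consumption shortfall risk in nonconvex decision problems

We use the model of Chen et al. (2015). In period $t$, the firm observes its operational state and wealth $w_t$ and takes an action. An independent disturbance then determines the cash flow $r_t$ and the next state. For $t<T$, the firm chooses a financing level $b_t$ and consumes $r_t+b_t$. All balances are settled in period $T$. The present value of consumption in excess of the period's target is $\tilde v_t$.

A problem is *finite* if its sets of states, actions, disturbances and financing levels are finite. A *policy* is a finite lottery over admissible deterministic history dependent policies, drawn before the first period.

Our lower bounds use zero targets, zero interest rates and $w_1=0$. In that case,

$$\sum_{s\le t}v_s=\sum_{s\le t}r_s-w_{t+1},\qquad t\in\mathcal T, \tag{1}$$

where $w_{T+1}=0$. A financing rule has *credit limit* $B$ if it permits $b_t=0$ and enforces $w_t\ge-B$. It may allow unlimited saving. *No financing* means that $b_t=0$ is the only choice.

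Throughout, $u:\mathbb R\to\mathbb R$ is strictly increasing and concave, with $u(0)=0$.

**Definition 1** *An excess $\tilde v$ is acceptable at risk tolerance $\alpha>0$ if $\mathbb E[u(\tilde v/\alpha)]\ge0$. A policy is acceptable at $\boldsymbol\alpha>\mathbf 0$ if every $\tilde v_t$ is acceptable at $\alpha_t$, and $\boldsymbol\alpha$ is then called attainable. The CSR of a policy is*

$$\psi=\inf\{|\boldsymbol\alpha|:\text{the policy is acceptable at }\boldsymbol\alpha\},$$

*with $\inf\emptyset=\infty$. Its infimum over policies is $\psi^*$.*

This is the utility based CSR criterion. By concavity, acceptability persists when $\alpha$ increases, and it implies $\mathbb E[\tilde v]\ge0$. The *exponential utility* $u(x)=1-e^{-x}$ gives the sum of Aumann–Serrano indices.

We call $u$ *degenerate* if $u(\lambda x)=\lambda u(x)$ for all $x$ and all $\lambda>0$. Acceptability then does not depend on $\alpha$, so $\psi^*\in\{0,\infty\}$ and a single attainability test settles the problem.

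## Risk tolerances and additive utility

The subproblem used by Chen et al. (2015) is

$$\max_{\text{policies}}\ \sum_{t\in\mathcal T}\delta_t\,\mathbb E\left[u\left(\frac{\tilde v_t}{\alpha_t}\right)\right],\qquad \boldsymbol\delta\ge\mathbf 0. \tag{2}$$

With lotteries, its connection to CSR needs no convexity. The argument is the usual one for constrained Markov decision processes (Altman 1999).

**Proposition 1** *In a finite problem, let $\epsilon>0$ and suppose that $\boldsymbol\alpha\ne\epsilon\mathbf 1$ minimizes $|\boldsymbol\alpha|$ over attainable vectors $\boldsymbol\alpha\ge\epsilon\mathbf 1$. For some nonzero $\boldsymbol\delta\ge\mathbf 0$, every policy acceptable at $\boldsymbol\alpha$ solves (2).*

**Proof :** The vectors $(\mathbb E[u(\tilde v_t/\alpha_t)])_{t\in\mathcal T}$ form a polytope $\mathcal U(\boldsymbol\alpha)$. It contains no vector with all entries positive, since otherwise an entry of $\boldsymbol\alpha$ could be lowered. Separation gives a nonzero $\boldsymbol\delta\ge\mathbf 0$ for which the value of (2) is at most zero. An acceptable policy achieves at least zero. ■

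Lotteries do not make the set of attainable vectors convex. Suppose that a gamble with index $\kappa\in(0,\infty)$ must be taken in exactly one of two periods, with zero excess in the other. Either choice has CSR $\kappa$, but every proper lottery between them has CSR $2\kappa$.

**Definition 2** *In the problem $\mathrm{Gap}(\rho)$, we are given a finite decision problem and a rational $L\ge1$. We must distinguish $\psi^*<L$ from $\psi^*>\rho L$, with success probability at least $2/3$.*

Any estimate between $\psi^*$ and $\rho\psi^*$ solves $\mathrm{Gap}(\rho)$. We measure effort in two ways.

In the *query model*, the algorithm knows $T$, $u$, $\rho$ and $L$. A query at $\boldsymbol\alpha$ returns, for **all** $\boldsymbol\delta\ge\mathbf 0$ at once, a deterministic solution of (2) and the distribution of its excesses. Ties are broken by a fixed order of the policies. Only queries are counted.

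In the *explicit model*, the input lists every period's states (including wealth), choices, transition probabilities and excesses. All numbers are rational. The size $n$ is the bit length of the input, including $L$ and $\rho$, plus the largest absolute excess. Thus cash amounts are counted as in a dynamic program over wealth, and $n\ge T$. Only our running time upper bound needs the following condition.

**Assumption 1** *Given rationals $x$ and $\eta\in(0,1]$, one can compute a rational $\bar u(x)$ with*

$$u(x)\le\bar u(x)\le(1+\eta)\,u\big(x/(1+\eta)\big)$$

*in time polynomial in $|x|$ and the bit lengths of $x$ and $\eta$.*

Piecewise linear utilities with rational data satisfy this with $\bar u=u$. Exponential utility satisfies it too. For $\lambda\in[1,2]$, the derivative of $\lambda u(x/\lambda)$ in $\lambda$ is $1-(1+x/\lambda)e^{-x/\lambda}$. The permitted interval therefore has length at least a constant times $\eta\min\{x^2,1\}$.

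# 3 Approximating the CSR criterion in dynamic decision problems

## Random search over risk tolerances

Let

$$N=T+\left\lceil\frac{6T^2}{\rho-1}\right\rceil,\qquad \eta=\frac TN,\qquad h=\frac{\rho L}{(1+\eta)^2N}.$$

---

**Algorithm Random Tolerances**

**Input:** A finite problem, $\rho>1$ and $L\ge1$.

**repeat** $\lceil4(\rho/(\rho-1))^T\rceil$ times:

1. Draw $\mathbf y$ uniformly from $\{\mathbf y\in\mathbb N^T:|\mathbf y|=N\}$ and set $\boldsymbol\alpha=h(\mathbf y+\mathbf 1)$.
2. Seek a policy acceptable at $(1+\eta)\boldsymbol\alpha$, using a test that succeeds whenever $\boldsymbol\alpha$ is attainable.

**Output:** Any policy found.

---

**Theorem 1** *Every policy returned has CSR at most $\rho L$. If $\psi^*<L$, a policy is returned with probability at least $1-e^{-2}$. Each trial needs one query. In the explicit model, under Assumption 1, each trial takes time polynomial in $n$ and $1/(\rho-1)$.*

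**Proof :** The first claim follows from $(1+\eta)|\boldsymbol\alpha|=\rho L$.

If $\psi^*<L$, choose an attainable $\boldsymbol\alpha^*$ with $|\boldsymbol\alpha^*|\le L$ and let $c_t=\lfloor\alpha_t^*/h\rfloor$. Since $\eta\le1$, we have $|\mathbf c|/N\le(1+3\eta)/\rho$. Also $3\eta/(\rho-1)\le1/(2T)$. A trial succeeds if $\mathbf y\ge\mathbf c$, which has probability

$$\prod_{i=1}^{T-1}\frac{N-|\mathbf c|+i}{N+i}\ \ge\ \left(1-\frac1\rho\right)^T\left(1-\frac{3\eta}{\rho-1}\right)^T\ \ge\ \frac12\left(1-\frac1\rho\right)^T.$$

This proves the second claim.

The policies returned by one query achieve the maximum over $\mathcal U(\boldsymbol\alpha)$ in every nonnegative direction. By separation, every point of $\mathcal U(\boldsymbol\alpha)$ is dominated by a lottery over them. One query therefore gives an exact test.

In the explicit model, treat operations and financing as separate stages. The state–action probabilities of all policies form the polytope defined by flow conservation, and each of its points is realized by a randomized Markov policy (Altman 1999). Add the $T$ linear constraints $\mathbb E[\bar u(\tilde v_t/\alpha_t)]\ge0$. This linear program is feasible if $\boldsymbol\alpha$ is attainable, and any solution is acceptable at $(1+\eta)\boldsymbol\alpha$. Its coefficients can be computed in the stated time because $|v_t/\alpha_t|\le4nN$. ■

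## Lower bound for methods based on additive utility

Theorem 1 covers an unknown vector by a larger random one. The next lemma gives a distribution of vectors that no choice covers much more often.

**Lemma 1** *Let $N>D>T\ge1$ be integers. There is a random $\tilde{\mathbf c}\in\mathbb N^T$ with $|\tilde{\mathbf c}|=D$ such that*

$$\mathbb P(\tilde{\mathbf c}\le\mathbf y)\le6TD\left(\frac{N-D+T}{N}\right)^T$$

*for every $\mathbf y\in\mathbb N^T$ with $|\mathbf y|\le N$. It can be sampled in expected time polynomial in $N$.*

**Proof :** Put $G=N-D+T$ and $z=(D-T)/G$, so that $1+z=N/G$. Choose $d\in\{0,\dots,T\}$ to maximize $\binom Tdz^d$. By the binomial theorem,

$$\binom Tdz^d\ge\frac{(N/G)^T}{T+1}. \tag{3}$$

If $d=0$, the claimed bound exceeds one. Otherwise, let $\tilde{\mathbf c}$ be uniform on the $\binom Td\binom{D-1}{d-1}$ vectors with sum $D$ and exactly $d$ positive entries. It is sampled by drawing two subsets.

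For $\lambda>1$, give a vector $\mathbf c\in\mathbb N^T$ with $i$ positive entries the weight $\lambda^{|\mathbf c|}(1-1/\lambda)^i$. Since

$$1+\sum_{j=1}^{a}\lambda^j(1-1/\lambda)=\lambda^a,$$

the vectors $\mathbf c\le\mathbf y$ have total weight $\lambda^{|\mathbf y|}\le\lambda^N$. Hence at most $\lambda^{N-D}(1-1/\lambda)^{-d}$ possible values of $\tilde{\mathbf c}$ lie below $\mathbf y$. With $\lambda=1+d/(N-D)$, this number is at most $(eG/d)^d$.

On the other hand, $d!\le ed(d/e)^d$ gives

$$\binom{D-1}{d-1}=\frac dD\binom Dd\ge\frac1{eD}\left(\frac{e(D-T)}d\right)^d.$$

The probability is therefore at most $eD/\big(\binom Tdz^d\big)$. Now apply (3) and $e(T+1)\le6T$. ■

We turn integer vectors into risk tolerances by means of rare losses. An *accident* is an event of probability $2^{-M}$, where $M$ is a large integer. Accidents in different periods are independent of each other and of all other randomness.

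**Lemma 2** *Let $u$ be exponential and $\kappa=1/\ln2$.*

*(i) If $\ell\in\mathbb N$ and $M\ge2(\ell+1)^2$, the excess $1-M\ell\,[\text{accident}]$ is acceptable at $\kappa(\ell+1)$.*

*(ii) If $\tilde v$ is acceptable at $\kappa\alpha$ and $\mathbb P(E)>0$, then $\mathbb E[\tilde v\mid E]\ge-\alpha\log(1/\mathbb P(E))$.*

**Proof :** Acceptability at $\kappa\alpha$ means $\mathbb E[2^{-\tilde v/\alpha}]\le1$. In (i), with $\alpha=\ell+1$, this expectation is at most

$$2^{-1/\alpha}\big(1+2^{-M/\alpha}\big)\le2^{-1/\alpha}\Big(1+\frac1{2\alpha}\Big)\le1.$$

In (ii), Jensen's inequality gives $\mathbb P(E)\,2^{-\mathbb E[\tilde v\mid E]/\alpha}\le1$. ■

**Theorem 2** *Let $u$ be exponential and fix $\rho>1$. Every randomized algorithm for $\mathrm{Gap}(\rho)$ in the query model needs*

$$\Omega\left(T^{-3}\left(\frac\rho{\rho-1}\right)^T\right)$$

*queries in the worst case, even for problems with no financing.*

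**Proof :** Let $T\ge2$ and $\kappa=1/\ln 2$, and put

$$D=T^2,\qquad N=\lceil\rho(D+T+1)\rceil+T+1,\qquad H=\log\big((2T+1)(N+1)^T\big).$$

Take an integer $M\ge2(N+1)^2+NH+2$. In the *null problem*, the firm's only decision is to select one of the following plans at the outset.

- Plan $P_j$, for $j\in\mathcal T$, gives $-T$ in period $j$ and $1$ in every other period.
- Plan $Q_{\mathbf y}$, for $\mathbf y\in\mathbb N^T$ with $|\mathbf y|=N$, gives $2-My_t[\text{accident}]$ in period $t$.

The *planted problem* has one further plan, which comes last in the tie-breaking order. It gives $1-Mc_t[\text{accident}]$ in period $t$. The vector $\mathbf c$ is drawn from Lemma 1, applied with $N+2T$ in place of $N$. By Lemma 2(i), the planted problem has $\psi^*\le\kappa(D+T)$.

*The null problem has large CSR.* Suppose that a policy is acceptable at $\kappa\boldsymbol\alpha$ with $|\boldsymbol\alpha|\le N$. Its expected total excess is nonnegative. Each $P_j$ has total $-1$ and each $Q_{\mathbf y}$ has total at most $2T$, so the plans $Q_{\mathbf y}$ together have probability at least $1/(2T+1)$. One of them has probability at least $2^{-H}$.

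Apply Lemma 2(ii) to the event that this plan is selected and an accident occurs in period $t$. This gives $2-My_t\ge-\alpha_t(H+M)$, and so $\alpha_t\ge y_t-1$. Consequently,

$$\psi^*\ge\kappa(N-T)>\rho\kappa(D+T+1).$$

For rational $L\in(\kappa(D+T),\kappa(D+T+1)]$, the algorithm must distinguish the two problems.

*Most queries do not distinguish them.* Consider a query at $\kappa\boldsymbol\alpha$.

First suppose that $c_j>\lceil\alpha_j\rceil$ for some $j$. Then $c_j\ge\alpha_j+1$, and the planted plan satisfies

$$\mathbb E[2^{-\tilde v_j/\alpha_j}]\ge2^{-M+(Mc_j-1)/\alpha_j}\ge2^{(M-1)/\alpha_j}\ge2^{T/\alpha_j}.$$

So $P_j$ has at least the expected utility of the planted plan in every period.

Next suppose that $|\lceil\boldsymbol\alpha\rceil|>N+2T$. There is then a $\mathbf y$ with $|\mathbf y|=N$ such that, for each $t$, either $y_t=0$ or $y_t+1\le\alpha_t$. By Lemma 2(i), $Q_{\mathbf y}$ satisfies $\mathbb E[2^{-\tilde v_t/\alpha_t}]\le2^{-1/\alpha_t}$. In every period it is thus as good as a sure excess of $1$, and hence as good as the planted plan.

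The two problems therefore give the same answer unless $\mathbf c\le\lceil\boldsymbol\alpha\rceil$ and $|\lceil\boldsymbol\alpha\rceil|\le N+2T$. By Lemma 1, this has probability at most

$$\pi=6T^3\left(\frac{N+3T-D}{N+2T}\right)^T=O(T^3)\left(1-\frac1\rho\right)^T.$$

Fix the coins of an algorithm that makes at most $q$ queries, and follow its run on the null problem. Its run on the planted problem differs with probability at most $q\pi$. Success probability $2/3$ on both problems requires $q\pi\ge1/3$. ■

## Lower bound for arbitrary algorithms

An algorithm that reads the problem would see the planted plan at once. We now hide it behind a satisfiability problem, with an arbitrarily small loss in the exponent.

**Theorem 3** *Fix a nondegenerate $u$ and $\epsilon\in(0,1)$. Let $\varphi$ be a formula in conjunctive normal form with $m\ge1$ variables, and let $T$ and $\rho\ge1+\epsilon$ satisfy*

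$$2^m\le\left(\frac\rho{\rho-1}\right)^{(1-\epsilon)T}. \tag{4}$$

*In randomized time polynomial in $T$ and the length of $\varphi$, one can construct a rational $L\ge1$ and an explicit $T$-period problem with no financing such that, with probability at least $0.99$:*

- *if $\varphi$ is satisfiable, some deterministic Markov policy has CSR below $L$;*
- *if $\varphi$ is unsatisfiable, then $\psi^*>\rho L$.*

*For exponential $u$ and any fixed $B\ge0$, the problem can be chosen so that both conclusions hold under every financing rule with credit limit $B$.*

The proof has two steps. Write $T=T_0+T_1$ with $T_0,T_1\ge1$. An *$N$-circuit* is a circuit of AND and OR gates, of arbitrary fan-in and depth at most $T_0$. Its inputs are tests $[y_t\ge\ell]$ on a vector $\mathbf y\in\mathbb N^{T_1}$, with $0\le\ell\le N+1$.

**Proposition 2** *For each nondegenerate $u$, there is a constant $\kappa>0$ with the following property. From an $N$-circuit one can construct, in time polynomial in its size, $T$ and $N$, a problem with no financing such that:*

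*(a) if the circuit accepts some $\mathbf y$ with $|\mathbf y|\le N$, a deterministic Markov policy has CSR at most $\kappa(|\mathbf y|+T)$;*

*(b) if it accepts no such $\mathbf y$, then $\psi^*\ge\kappa(N-T)$.*

*For exponential $u$ and fixed $B$, the problem can be chosen so that this holds under every financing rule with credit limit $B$.*

**Proof :** Let $W\ge2$ bound the number of nodes and the fan-in. Repeat wires so that every AND gate has fan-in exactly $W$.

The operational state is a node, initially the output. During the first $T_0$ periods it moves toward the inputs. At an OR gate the firm chooses an incoming wire, and at an AND gate a wire is drawn uniformly. Inputs are absorbing.

If $\mathbf y$ is accepted, the firm can remain on true nodes by always choosing a true wire. This is the policy used for (a).

If $\mathbf y$ is rejected, every policy remains on false nodes with probability at least $W^{-T_0}$. Some false input is then reached with probability at least $W^{-T}$. To prove (b), suppose that a policy is acceptable at $\kappa\boldsymbol\alpha$ with $|\boldsymbol\alpha|\le N-T$, and put $y_t=\lceil\alpha_{T_0+t}\rceil$. This vector is rejected. So there is an input $[y_t\ge\ell]$, reached on an event $E$, such that

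$$\mathbb P(E)\ge W^{-T},\qquad \ell\ge\alpha_{t'}+1,\qquad\text{where }t'=T_0+t. \tag{5}$$

We now specify cash flows under which (5) is impossible.

*General utility, no financing.* For $\lambda>0$, the positive function $u(\lambda)/\lambda$ is nonincreasing, and the positive function $-u(-\lambda)/\lambda$ is nondecreasing. Their ratio is constant only if $u$ is degenerate. Hence there is a gamble $\tilde z\in\{-1,1\}$ with rational probabilities for which $\mathbb E[u(\lambda\tilde z)]$ takes both signs on $\lambda>0$.

This function of $\lambda$ is concave and vanishes at zero, so it has a unique positive root $1/\kappa$. Put $g(\lambda)=\mathbb E[u(\lambda\tilde z/\kappa)]$. There are constants $\mu_1,\mu_2>0$ with

$$0\le g\le\mu_1\ \text{ on }[0,1],\qquad g(\lambda)\le-\mu_2(\lambda-1)\ \text{ for }\lambda\ge1.$$

At input $[y_t\ge\ell]$, the cash flow in period $T_0+t$ is $\ell\tilde z$ with probability $2^{-M(N+1-\ell)}$, and zero otherwise. All other cash flows are zero.

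The policy for (a) reaches only inputs with $\ell\le y_t$. Its excess in period $T_0+t$ is therefore acceptable at $\kappa(y_t+1)$, which proves (a).

Under (5), consider the other inputs that test coordinate $t$. Those with levels above $\ell$ contribute nonpositive utility. Those with levels below $\ell$ contribute at most $\mu_12^{-M(N+2-\ell)}$ in total. Since $\ell/\alpha_{t'}\ge1+1/N$,

$$\mathbb E\left[u\left(\frac{\tilde v_{t'}}{\kappa\alpha_{t'}}\right)\right]\le2^{-M(N+1-\ell)}\left(\mu_12^{-M}-\frac{\mu_2W^{-T}}N\right).$$

This is negative for a suitable $M=O(T\log W+\log N)$, contradicting acceptability.

*Exponential utility, credit limit $B$.* Let $\kappa=1/\ln2$ and $H=T\lceil\log W\rceil$. Let $M$ be the least integer above $2(N+2)^2+NH+T+B$. The cash flow is $1$ in every period, except that an accident in period $T_0+t$ reduces it by $M\ell$ when the state is the input $[y_t\ge\ell]$. Lemma 2(i) gives (a).

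Under (5), let $A$ be the accident in period $t'$. It is independent of $(E,\tilde v_1,\dots,\tilde v_{t'-1})$. Lemma 2(ii) therefore gives

$$\mathbb E[\tilde v_s\mid E\cap A]=\mathbb E[\tilde v_s\mid E]\ge-\alpha_sH\quad(s<t'),\qquad \mathbb E[\tilde v_{t'}\mid E\cap A]\ge-\alpha_{t'}(H+M).$$

By (1), these excesses add up to at most $T+B-M\ell$ on $E\cap A$. Thus

$$M\le M(\ell-\alpha_{t'})\le NH+T+B,$$

contradicting the choice of $M$.

In both constructions, the cash flows and the bit lengths of the probabilities are polynomially bounded. ■

**Proposition 3** *Fix $\epsilon\in(0,1)$. There is a constant $C$ such that the following holds for all sufficiently large $T$, with $N=T^4$ and $T_0=\lfloor\epsilon T/4\rfloor$. Let $\varphi$ and $\rho$ be as in Theorem 3, with $m>C^2\lceil\log T\rceil$. In randomized polynomial time, one can construct an $N$-circuit and a positive integer $D$ with*

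$$\rho(1+\epsilon^2/5)(D+T)\le N-T. \tag{6}$$

*With probability at least $0.99$, the circuit accepts some $\mathbf y$ with $|\mathbf y|=D$ if $\varphi$ is satisfiable, and accepts no $\mathbf y$ with $|\mathbf y|\le N$ otherwise.*

**Proof :** See Appendix. ■

**Proof of Theorem 3 :** If $T$ is bounded or $m\le C^2\lceil\log T\rceil$, decide satisfiability by enumeration. Output $L=1$ and a problem whose cash flows are all $0$ or all $-1$, accordingly. These have $\psi^*=0$ and $\psi^*=\infty$.

Otherwise, apply Proposition 3 and then Proposition 2. Fix a rational $\kappa'$ with $\kappa<\kappa'<(1+\epsilon^2/5)\kappa$, and let $L=\kappa'(D+T)$, which exceeds one for large $T$. The satisfiable case has CSR at most $\kappa(D+T)<L$. In the unsatisfiable case, (6) gives $\psi^*\ge\kappa(N-T)>\rho L$. ■

We use two standard hypotheses in their bounded-error randomized forms (Impagliazzo and Paturi 2001, Calabro et al. 2009). The *Exponential Time Hypothesis* (ETH) says that, for some $\zeta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\zeta m})$. The *Strong Exponential Time Hypothesis* (SETH) says that, for every $\zeta>0$, there is a $k$ for which $k$-SAT cannot be solved in time $O(2^{(1-\zeta)m})$.

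**Corollary 1** *Let $u$ be nondegenerate, and consider randomized algorithms in the explicit model.*

*(i) Under SETH, for every fixed rational $\rho>1$ and every $\Lambda<\rho/(\rho-1)$, $\mathrm{Gap}(\rho)$ cannot be solved in time $\Lambda^Tn^{O(1)}$.*

*(ii) Under ETH, $\mathrm{Gap}(\rho)$ cannot be solved in polynomial time for any factor $\rho=\rho(T)=o(T/\log T)$.*

*(iii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be solved in polynomial time for $\rho=T^{1-\zeta}$, for any fixed $\zeta\in(0,1)$.*

*Under Assumption 1, (i) and (ii) are tight. The base $\rho/(\rho-1)$ is achieved, and the factor $1+\zeta T/\lceil\log T\rceil$ is achieved in polynomial time for every fixed rational $\zeta>0$ and $T\ge2$.*

**Proof :** For (i), choose $\epsilon\in(0,1)$ with $\epsilon\le\rho-1$ and $\Lambda\le(\rho/(\rho-1))^{(1-\epsilon)^2}$. Take the least $T$ satisfying (4). Then $\Lambda^T=O(2^{(1-\epsilon)m})$. By Theorem 3, satisfiability could be decided within a polynomial factor of this time, regardless of clause width.

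For (ii) and (iii), apply Theorem 3 with $\epsilon=1/2$ and the factor $T/(2m)$. Condition (4) holds because $\ln(x/(x-1))\ge1/x$ for $x>1$.

In (ii), take $T=\lceil2^{\zeta m}\rceil$. For every fixed $\zeta>0$, the factor $T/(2m)$ exceeds $\rho(T)$ once $m$ is large. A polynomial algorithm would then solve 3-SAT in time $2^{O(\zeta m)}$, with an implied constant independent of $\zeta$.

In (iii), take $T=\lceil(2m)^{1/\zeta}\rceil$. This is polynomial in $m$, and $T/(2m)\ge T^{1-\zeta}$.

The last claim follows from Theorem 1 and $(\rho/(\rho-1))^T\le e^{T/(\rho-1)}$. ■

**Remark :** With exponential utility and unrestricted financing at a common rate, Theorem 3 of Chen et al. (2015) solves the same operational problems by bisection on one scalar, and wealth factors out of the recursion. Imposing any fixed credit limit changes this to the worst-case behavior in Corollary 1.

# 4 Limitations and discussions

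## Worst-case instances

The hard problems use events of exponentially small probability and do not resemble standard inventory models. They rule out a general extension of the convex theory. They do not rule out efficient methods for special structures, such as a single fixed ordering cost.

## Randomization

The lower bounds of Theorem 3 also apply when policies must be deterministic. The upper bound uses lotteries over policies, and we claim no matching bound without them. The reduction itself is randomized, which is why the hypotheses are stated for randomized algorithms.

## Financing

Robustness to a credit limit is proved only for exponential utility. For other utilities, our hard problems have no financing. We also do not treat unlimited borrowing at a rate above the saving rate. A loss can then be postponed at a finite cost, and the optimal base may differ.

# 5 Conclusions

With lotteries, the link between CSR and additive expected utility extends to all finite decision problems. Locating the least CSR within a factor $\rho$ then takes on the order of $(\rho/(\rho-1))^T$ trials of risk tolerances. Under randomized SETH, this base cannot be improved for any nondegenerate utility. In the worst case, choosing the tolerances at random is essentially optimal.

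# Appendix

## Proof of Proposition 3

We split an assignment into blocks and encode it as a sum of nonnegative vectors, one per block. Subtracting the vectors of a decoded prefix lowers $|\mathbf y|$ by a known amount. The bounds of Lemma 1 for successive blocks therefore telescope, which preserves the base $\rho/(\rho-1)$.

Throughout, $C$ is a large integer depending only on $\epsilon$, and $T$ is large in terms of $C$ and $\epsilon$. Vectors lie in $\mathbb N^{T_1}$.

### Step 1: Parameters

Let $\theta=\ln(\rho/(\rho-1))$. Then

$$\frac1\rho\le\theta\le\frac1{\rho-1},\qquad e^{-\theta}=1-\frac1\rho\ge\frac\epsilon2.$$

Condition (4) reads $m\ln2\le(1-\epsilon)\theta T$. It implies $\rho\le3T$ and $m\le2T/\epsilon$. Set

$$\nu=C\lceil\log T\rceil,\qquad k=\lceil m/\nu\rceil,\qquad\Sigma=\{0,1\}^\nu,\qquad\gamma=(2^{-\nu}T^{-6})^{1/T_1}.$$

Since $m>C\nu$, we have $k\nu\le(1+1/C)m$. Also $k\le T$. By adding unused variables, we regard assignments as strings in $\Sigma^k$. For large $C$,

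$$k\ln(1/\gamma)\le\frac{(1+1/C)(1+6/C)(1-\epsilon)}{1-\epsilon/4}\,\theta\le(1-\epsilon/2)\theta.$$

Hence $\gamma^k\ge e^{-\theta}(1+\epsilon\theta/2)$, which gives

$$\gamma^k\ge\frac\epsilon2,\qquad 1-\gamma^k\le\frac{1-\epsilon^2/4}\rho.$$

Define

$$N_0=N,\qquad N_j=\lfloor\gamma N_{j-1}\rfloor-T,\qquad D_j=N_{j-1}-N_j,\qquad D=N-N_k.$$

These integers are computable in polynomial time. For $1\le j\le k$ we have $N_j\ge\gamma^jN-j(T+1)>0$ and $D_j>T$. Moreover,

$$\rho(D+T)\le(1-\epsilon^2/4)N+O(T^3).$$

Since $N=T^4$, this proves (6).

Apply Lemma 1 with parameters $(N_{j-1},D_j,T_1)$. It gives a distribution $\mathcal D_j$ on vectors of sum $D_j$. A sample lies below any fixed $\mathbf y$ with $|\mathbf y|\le N_{j-1}$ with probability at most

$$6T^5\gamma^{T_1}=\frac{6\cdot2^{-\nu}}T\le\frac{2^{-\nu}}{48}. \tag{7}$$

### Step 2: A code with short lists

Let $K$ be the least power of two with $K\ge T^2$, and let $Q=8\cdot2^\nu K$. For each $j\le k$, draw a table of $Q$ independent samples from $\mathcal D_j$.

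Fix $\mathbf y$ with $|\mathbf y|\le N_{j-1}$. By (7), the probability that at least $K$ entries of table $j$ lie below $\mathbf y$ is at most

$$\binom QK\left(\frac{2^{-\nu}}{48}\right)^K\le(e/6)^K\le2^{-K}.$$

There are at most $k(N+1)^T=2^{o(K)}$ pairs $(j,\mathbf y)$. With probability $1-o(1)$, the tables therefore satisfy, for all such pairs,

$$\mathbb P(\text{a uniformly chosen entry of table }j\text{ is}\le\mathbf y)\le K/Q=2^{-\nu}/8. \tag{8}$$

Fix tables with this property.

Let $\mathbb F$ be the smallest field of characteristic two with more than $k\nu K^2$ elements, so that $|\mathbb F|\le T^6$. For a bit string $s$ of length at most $k\nu$ and $\xi\in\mathbb F$, put $h_\xi(s)=\sum_is_i\xi^i$. Two distinct strings of equal length collide for at most $k\nu$ values of $\xi$. This gives the following property.

*Isolation: on any set of at most $K$ strings of equal length, some $h_\xi$ is injective.*

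Draw independent uniformly random functions $g_{j,\xi}:\mathbb F\to\{0,1\}^{\log Q}$. In the manner of Siegel (2004), define

$$I_j(s)=\bigoplus_{\xi\in\mathbb F}g_{j,\xi}(h_\xi(s)),\qquad s\in\Sigma^j.$$

For any $K$ distinct strings, these indices are independent and uniform. To see this, choose an injective $h_\xi$ and condition on all the functions other than $g_{j,\xi}$.

The empty string has codeword $\mathbf 0$. For $s\in\Sigma^{j-1}$ and $\sigma\in\Sigma$, define

$$\mathbf c(s\sigma)=\mathbf c(s)+\big(\text{entry }I_j(s\sigma)\text{ of table }j\big).$$

Thus $|\mathbf c(s)|=N-N_j$ for $s\in\Sigma^j$. Let

$$S_j(\mathbf y)=\{s\in\Sigma^j:\mathbf c(s)\le\mathbf y\}.$$

We claim that, with probability $1-o(1)$,

$$|S_j(\mathbf y)|\le K\qquad\text{for all }j\le k\text{ and all }\mathbf y\text{ with }|\mathbf y|\le N. \tag{9}$$

Fix $\mathbf y$, condition on the indices of levels below $j$, and suppose that $|S_{j-1}(\mathbf y)|\le K$. Every member of $S_j(\mathbf y)$ extends some $s\in S_{j-1}(\mathbf y)$, so there are at most $2^\nu K$ candidates. Each residual $\mathbf y-\mathbf c(s)$ is nonnegative and has sum at most $N_{j-1}$. By (8) and $K$-wise independence, at least $K$ candidates survive with probability at most

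$$\binom{2^\nu K}K\left(\frac{2^{-\nu}}8\right)^K\le(e/8)^K\le2^{-K}.$$

A union bound over $\mathbf y$ and the first level at which (9) fails proves the claim.

All tables have polynomial size. Truncating the sampling at a polynomial time bound adds only $o(1)$ to the failure probability.

### Step 3: Computing codewords in small depth

For the moment, allow NOT gates as well as AND and OR gates of arbitrary fan-in. A function of $O_\epsilon(\log T)$ bits has a circuit of depth three and polynomial size. A parity of at most $T^6$ bits has a circuit of depth $O(\log T)$ and polynomial size.

Each bit of $h_\xi(s)$ is a parity of bits of $s$. Hence $c_t(s)$ is computed by the following operations, the first four in parallel for all prefixes of $s$:

1. parities, to obtain the values $h_\xi$;
2. lookups in the functions $g_{j,\xi}$;
3. parities, to obtain the indices $I_j$;
4. lookups in the tables;
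5. addition of at most $T$ integers with total at most $N$, by a binary tree of lookups.

Each predicate $[c_t(s)=\ell]$ thus has a circuit of polynomial size and depth $O(\log T)$. The constant in the depth is absolute; only the size depends on $C$ and $\epsilon$. The same bounds hold for $\varphi$, and for the predicates

$$[h_\xi(s)=\omega]\qquad\text{and}\qquad[h_\xi(s)=\omega\text{ and }s_i=\beta], \tag{10}$$

where $\xi,\omega\in\mathbb F$ and $\beta\in\{0,1\}$.

Given a circuit for a predicate $f$, push its negations to the inputs and treat the literals as separate variables $Z_{i,\beta}$. This gives a monotone circuit $f^\sharp$, of no greater depth and at most twice the size, such that

$$f^\sharp(\mathbf Z(s))=f(s),\qquad\text{where }Z_{i,\beta}(s)=[s_i=\beta].$$

### Step 4: Maintaining the lists without negations

Assume (9). We construct monotone gates $G_j[f]$ such that, whenever $|\mathbf y|\le N$,

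$$G_j[f]=[\text{some }s\in S_j(\mathbf y)\text{ has }f(s)=1]. \tag{11}$$

For $j<k$, the predicate $f$ ranges over those in (10). For $j=k$, we need only $f=\varphi$. At level zero the gates are constants, because $S_0(\mathbf y)$ consists of the empty string.

Suppose that level $j-1$ has been built. Let $\mathbf Z^{\xi,\omega}$ be the vector of its gates

$$Z^{\xi,\omega}_{i,\beta}=G_{j-1}[h_\xi(s)=\omega\text{ and }s_i=\beta].$$

By (11), this is the entrywise OR of $\mathbf Z(s)$ over the strings $s\in S_{j-1}(\mathbf y)$ with $h_\xi(s)=\omega$. Write $f_\sigma(s)=f(s\sigma)$ and $\chi_{\sigma,t,\ell}(s)=[c_t(s\sigma)=\ell]$. Define

$$G_j[f]=\bigwedge_{\xi\in\mathbb F}\ \bigvee_{\omega\in\mathbb F,\ \sigma\in\Sigma}\left(G_{j-1}[h_\xi(s)=\omega]\ \wedge\ f_\sigma^\sharp(\mathbf Z^{\xi,\omega})\ \wedge\ \bigwedge_{t=1}^{T_1}\bigvee_{\ell=0}^N\Big(\chi^\sharp_{\sigma,t,\ell}(\mathbf Z^{\xi,\omega})\wedge[y_t\ge\ell]\Big)\right).$$

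Suppose that $s\sigma\in S_j(\mathbf y)$ and $f(s\sigma)=1$. Then $s\in S_{j-1}(\mathbf y)$. For each $\xi$, take $\omega=h_\xi(s)$, so that $\mathbf Z^{\xi,\omega}\ge\mathbf Z(s)$. By monotonicity, the term indexed by $(\omega,\sigma)$ is true. Hence $G_j[f]=1$.

Conversely, suppose that $G_j[f]=1$. By (9) and isolation, some $h_\xi$ is injective on $S_{j-1}(\mathbf y)$. Take a true term $(\omega,\sigma)$ for this $\xi$. Its first factor shows that some $s\in S_{j-1}(\mathbf y)$ has $h_\xi(s)=\omega$. This $s$ is unique, so $\mathbf Z^{\xi,\omega}=\mathbf Z(s)$. The other factors now state that $f(s\sigma)=1$ and $\mathbf c(s\sigma)\le\mathbf y$. This proves (11).

The output gate is $G_k[\varphi]$. Replace the constants true and false by $[y_1\ge0]$ and $[y_1\ge N+1]$, which changes nothing when $|\mathbf y|\le N$.

Each level adds polynomially many gates. It adds depth at most $C_0\log T$, where $C_0$ is an absolute constant. The total depth is at most

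$$C_0k\log T\le\frac{2C_0m}C\le\frac{4C_0T}{\epsilon C}\le T_0$$

when $C$ is large enough. We have therefore built an $N$-circuit.

If $s\in\Sigma^k$ satisfies $\varphi$, then by (11) the circuit accepts $\mathbf y=\mathbf c(s)$, whose sum is $D$. If $\varphi$ is unsatisfiable, then by (11) it rejects every $\mathbf y$ with $|\mathbf y|\le N$. ■
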